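# A Short Correctness Proof for Set-Valued Backups in General Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Self-interested agents who share a stochastic environment need to know which joint outcomes they can sustain. Murray and Gordon [1] compute these outcomes by repeatedly backing up sets of value vectors. Their main theorem says that the sets shrink to exactly the values of subgame-perfect correlated equilibria, and that an equilibrium policy can be recovered for every vector that remains. We give a short proof. Label each history with an action distribution and a value vector, and check the labels by a one-step test. Then $k$ backups return the root values of the labelings that pass on the first $k$ levels, and the equilibria are the labelings that pass on all levels. The theorem reduces to a fact about nested compact sets.

Earlier proofs follow the fixed-point argument of Abreu, Pearce and Stacchetti [2], which establishes several properties of the backup operator in turn. Our convergence proof uses a single identity in their place. We also show by example that convergence need not be linear, a point left unresolved in [1].

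**Keywords:** Stochastic games, correlated equilibrium, subgame perfection, dynamic programming.

## 1 INTRODUCTION

We consider agents who play a discounted stochastic game with the help of a moderator. At each step the moderator privately recommends an action to each agent, and the agents comply only if it pays them to do so. Murray and Gordon [1] define a backup operator $T$ on sets of value vectors. They show that its iterates, started from a large cube, converge to the sets $\mathbf E$ of equilibrium values.

The standard proof of such a result is due to Abreu, Pearce and Stacchetti [2]. It has five steps:

1. $T$ is monotone, so the iterates decrease once the first one does.
2. $T$ preserves compactness.
3. $\mathbf E\subseteq T\mathbf E$, so no iterate loses an equilibrium value.
4. The limit $\mathbf V^*$ of the iterates satisfies $\mathbf V^*\subseteq T\mathbf V^*$.
5. Every bounded $\mathbf W$ with $\mathbf W\subseteq T\mathbf W$ lies inside $\mathbf E$.

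The appendix of [1] argues steps 1, 3 and 5. It obtains step 4 from continuity of $T$, which it asserts without proof. Kitti [3] and Gan and Majumdar [4] also work through the largest fixed point of the operator, the latter by way of monotonicity and Tarski's theorem.

We instead write down what the iterates are. Let $C_k$ be the set of labelings of the history tree that pass a one-step test on the first $k$ levels. We prove one identity,

$$T(\text{root values of }C_k)=\text{root values of }C_{k+1},\qquad k=0,1,\dots,\infty .$$

The sets $C_k$ are nested and closed by their definition, and their intersection consists of the equilibria. Convergence follows without any of the five steps as a separate lemma. In particular, we never pass a limit through $T$, and we do not need to construct a policy from the limit sets. Step 5 is part of the theorem in its own right, and it follows in a few lines from the same test.

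The ingredients are known, and our contribution is the shorter route through them. Splitting a value into a first move and promised continuations is the idea of [2], and the test we use appears in [4]. The use of harshest punishments goes back to Abreu [5]. Reading $k$ backups as a $k$-step game with terminal payoffs is folklore. Fudenberg and Levine [6] obtain perfect equilibria as limits of approximate equilibria of truncated games, and Harris [7] characterizes equilibrium paths within a compact space of histories. Subgame perfection is treated as a local condition on infinite trees in [8, 9].

Sections 2–5 give the definitions and the theorem, and Section 6 gives the example. The whole proof of the theorem is in Appendix A.1–A.3.

## 2 STOCHASTIC GAMES

There are $N$ players, a finite or countable state set $S$, and a finite set of joint actions $A=A_1\times\dots\times A_N$. Playing $a$ at state $s$ yields the reward vector $R(s,a)\in\mathbb R^N$ and leads to $s'$ with probability $P(s'\mid s,a)$. The discount factor is $\gamma\in[0,1)$. We write $a_{p:\beta}$ for $a$ with player $p$'s action replaced by $\beta$, and $\Delta(A)$ for the set of distributions on $A$.

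All norms are max norms, and $\|R(s,a)\|\le R_{\max}$. Fix any $M\ge R_{\max}/(1-\gamma)$, so that $R_{\max}+\gamma M\le M$, and put $B=[-M,M]^N$. The cube in [1] is the smallest such $B$.

The *histories* starting at $s$ form a countable tree $H_s$. Its root $\langle s\rangle$ has depth $0$. A history $h$ has one child $\langle h,a,b,s'\rangle$ for every $(a,b,s')\in A\times A\times S$. Here $a$ is the recommended joint action, $b$ is the one played, and $s'$ is the next state. We write $s(h)$ for the last state of $h$. The subtree rooted at $h$ is a copy of $H_{s(h)}$.

A *policy* from $s$ is a map $\pi:H_s\to\Delta(A)$. Its value $V^\pi(h)\in B$ is the expected discounted reward from $h$ onward when all further recommendations are obeyed.

## 3 CORRELATED EQUILIBRIUM

Suppose that at state $s$ the moderator draws a recommendation from $\omega\in\Delta(A)$ and promises the continuation value $w(a,b,s')\in\mathbb R^N$ after the outcome $(a,b,s')$. We take the array $w$ to be bounded. Playing $b$ when $a$ was recommended is then worth

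$$q(a,b)=R(s,b)+\gamma\sum_{s'}P(s'\mid s,b)\,w(a,b,s').\tag{1}$$

We say that $(v,\omega,w)$ *passes the test at $s$* if

$$v=\sum_a\omega(a)\,q(a,a),\tag{2}$$

$$\sum_{a:\,a_p=\alpha}\omega(a)\big[q_p(a,a)-q_p(a,a_{p:\beta})\big]\ge0\qquad\text{for all }p\text{ and all }\alpha,\beta\in A_p.\tag{3}$$

Given a policy $\pi$ and a history $h$, take the state $s(h)$ and

$$v=V^\pi(h),\qquad \omega=\pi(h),\qquad w(a,b,s')=V^\pi(\langle h,a,b,s'\rangle).$$

Eq. 2 always holds for this triple, by conditioning on the next step. The policy is a *subgame-perfect correlated equilibrium*, or simply an *equilibrium*, if Eq. 3 also holds at every $h$. This is the definition in [1, Eq. 4], multiplied by the probability that $\alpha$ is recommended.

Let $\mathbf E(s)$ be the set of values $V^\pi(\langle s\rangle)$ of equilibria from $s$. Requiring policies to be defined from all starting states at once would give the same sets, since an equilibrium on $H_s$ restricts to one on a copy of each $H_{s'}$.

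## 4 VALUE BACKUPS

### 4.1 The backup operator

Let $\mathbf W$ assign a set $\mathbf W(s)\subseteq\mathbb R^N$ to each state. Inclusions between such assignments are meant state by state. Define

$$\mathbf Q(s,b)=\Big\{R(s,b)+\gamma\sum_{s'}P(s'\mid s,b)\,x_{s'}\ :\ x_{s'}\in\mathbf W(s')\text{ for all }s'\Big\},\qquad 
\underline Q_p(s,b)=\min_{q\in\mathbf Q(s,b)}q_p .$$

The backup $T\mathbf W(s)$ consists of the vectors $\sum_a\omega(a)q_a$, where $\omega\in\Delta(A)$ and $q_a\in\mathbf Q(s,a)$ satisfy

$$\sum_{a:\,a_p=\alpha}\omega(a)\big[(q_a)_p-\underline Q_p(s,a_{p:\beta})\big]\ge0\qquad\text{for all }p\text{ and all }\alpha,\beta\in A_p.\tag{4}$$

This is the operator of [1, Eqs. 11, 12, 17, 18]. Player $p$'s constraint is read in coordinate $p$, as in its derivation from [1, Eq. 16]. If some $\mathbf W(s')$ is empty, then every $\mathbf Q(s,b)$ and every $T\mathbf W(s)$ is empty.

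We apply $T$ to *admissible* $\mathbf W$, meaning that the sets $\mathbf W(s)$ are uniformly bounded and the minima above exist whenever $\mathbf Q(s,b)\neq\emptyset$. Uniformly bounded compact sets are admissible, since we can minimize term by term. Boundedness is implicit in [1] and cannot be dropped. With one state, one player, one action, zero reward and $\gamma=1/2$, the set $[0,\infty)$ is fixed by $T$, but the only equilibrium value is $0$.

### 4.2 Policy execution

Given a target $v\in T\mathbf W(s)$, choose any $\omega$ and $q_a$ that generate it as above. Then choose promises $w(a,b,s')\in\mathbf W(s')$ for each pair $(a,b)$ as follows.

1. If $b=a$, choose them so that $q(a,a)=q_a$.
2. If $b$ differs from $a$ in the action of exactly one player $p$, choose them so that $q_p(a,b)=\underline Q_p(s,b)$.
3. Otherwise, choose them arbitrarily.

The moderator draws $a$ from $\omega$, observes $b$ and $s'$, and adopts $w(a,b,s')$ as the next target. If $\mathbf W\subseteq T\mathbf W$, this step can be repeated forever. The result is the *execution policy* of [1, Sec. 5.4], with each punishment indexed by the joint action actually played.

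## 5 ALGORITHM

The exact algorithm sets $\mathbf V_0(s)=B$ for all $s$ and iterates $\mathbf V_{k+1}=T\mathbf V_k$.

**Theorem 1 (Murray and Gordon [1]).**

*(a) The sets $\mathbf V_k(s)$ are well defined and compact, they decrease with $k$, and $\bigcap_k\mathbf V_k(s)=\mathbf E(s)$. Every open set containing $\mathbf E(s)$ contains $\mathbf V_k(s)$ for all large $k$.*

*(b) $\mathbf E$ is admissible and $T\mathbf E=\mathbf E$.*

*(c) Let $\mathbf W$ be admissible with $\mathbf W\subseteq T\mathbf W$. For every $v\in\mathbf W(s)$, the execution policy with initial target $v$ is an equilibrium with value $v$. Hence $\mathbf W\subseteq\mathbf E$, and $\mathbf E$ is the largest fixed point of $T$.*

### 5.1 Approximate backups

Call a sequence of admissible $\mathbf W_j$ *conservative* if $\mathbf W_0\subseteq\mathbf V_0$ and $\mathbf W_{j+1}\subseteq T\mathbf W_j$. The tractable algorithm of [1, Sec. 6.1] keeps the convex hull of finitely many points of each backup. It is conservative because backups of convex sets are convex, Eq. 4 being linear in the variables $\omega(a)$ and $\omega(a)q_a$.

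A target in $\mathbf W_k(s)$ can be executed for $k$ steps by drawing promises from $\mathbf W_{k-1},\dots,\mathbf W_0$ in turn. The abstract of [1] describes the result as an equilibrium up to an accuracy that is independent of the approximation scheme. Our proof gives a precise form of this statement, for policies as well as values.

**Corollary 1.** *Fix $s$, a finite set $F\subseteq H_s$, and $\varepsilon>0$. There is a $K$ such that the following holds for every conservative sequence, every $k\ge K$, and every $k$-step execution of a target in $\mathbf W_k(s)$. For some exact equilibrium $\pi$, the distribution and target used at each $h\in F$ are within $\varepsilon$ of $\pi(h)$ and $V^\pi(h)$.*

## 6 EXAMPLE

One might hope for an even shorter proof by contraction, as for MDPs. The following game rules this out, because its iterates converge no faster than $1/k$. It is not used in the proof of Theorem 1.

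There are three players, three states $s_1,s_2,z$, and $\gamma=1/2$. State $z$ is absorbing and pays nothing. Players 1 and 2 choose *stay* or *quit*. Player 3 chooses *wait* or *collect* and always receives $0$. At $s_i$, player $i$ is the *debtor* and player $3-i$ is the *creditor*. The creditor's action has no effect.

**Table 1:** Rewards and transitions at $s_i$.

| Debtor | Player 3 | Creditor's reward | Debtor's reward | Next state |
|---|---|---|---|---|
| quit | either | $0$ | $0$ | $z$ |
| stay | collect | $2$ | $-1$ | $z$ |
| stay | wait | $0$ | $0$ | $s_{3-i}$ |

At $s_1$ or $s_2$, write $(x,y)$ for the vector giving $x$ to the creditor, $y$ to the debtor and $0$ to player 3.

*The vector $(\frac2{k+1},0)$ survives $k$ backups at both states.* For $k=0$ it lies in $B$. For the inductive step, note that always recommending stay and wait is an equilibrium, so $0\in\mathbf V_k(s)$ for every $s$. Recommend stay to players 1 and 2, and recommend collect with probability $\frac1{k+2}$. Promise $(\frac2{k+1},0)$ at $s_{3-i}$ after a wait in which everyone obeys, and promise $0$ otherwise. The roles swap after a wait, so the current debtor gets

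$$-\frac1{k+2}+\frac{k+1}{k+2}\cdot\frac12\cdot\frac2{k+1}=0,$$

the same as by quitting. The current creditor gets $\frac2{k+2}$ whichever action she plays. The test is passed, so Lemma 2 below gives $(\frac2{k+2},0)\in\mathbf V_{k+1}(s_i)$.

*Every equilibrium value satisfies $x+2y\le0$.* The debtor can quit, so $y\ge0$ in every equilibrium. Let $m$ be the maximum of $x+2y$ over the compact sets $\mathbf E(s_1)$ and $\mathbf E(s_2)$, and suppose $m>0$. Quitting and collecting contribute nothing to $x+2y$. Every equilibrium value therefore satisfies

$$x+2y=\sum_a\omega(a)\big(x_a+\tfrac12y_a\big)\le\sum_a\omega(a)\big(m-\tfrac32y_a\big)\le m .$$

Here $a$ ranges over the joint actions in the last row of Table 1, and $(x_a,y_a)$ is the equilibrium value that follows $a$. At a maximizer, these actions must have total probability one, with $(x_a,y_a)=(m,0)$ whenever $\omega(a)>0$. So every maximizer has $y=m/2$. But the continuation $(m,0)$ is itself a maximizer, a contradiction.

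It follows that $\mathbf V_k(s_1)$ contains a point at distance at least $\frac{2}{3(k+1)}$ from $\mathbf E(s_1)$.

## 7 CONCLUSION

The iterates of the Murray–Gordon algorithm and the set of equilibrium values come from one system of constraints on the history tree, imposed to finite or infinite depth. This description gives convergence, the fixed-point equation and the guarantee for conservative approximations together. It gives no rate of convergence, and the example shows that no linear rate holds in general.

## A Proofs

The proof of Theorem 1 has three parts.

**The test.** Passing it everywhere is equilibrium, and passing it once is a backup.

**The identity.** A backup adds one tested level to the tree.

**Nested compact sets.** Testing more and more levels leaves exactly the equilibria.

We use two facts from elementary topology. A countable product of compact metric spaces is compact and metrizable. A decreasing sequence of nonempty compact subsets of a metric space has nonempty intersection.

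### A.1 The test

A *labeling* of $H_s$ is a pair $(\pi,u)$, where $\pi$ is a policy and $u:H_s\to\mathbb R^N$ is bounded. Its *root value* is $u(\langle s\rangle)$. It *passes at $h$* if $(u(h),\pi(h),w)$ passes the test at $s(h)$, where $w(a,b,s')=u(\langle h,a,b,s'\rangle)$.

**Lemma 1** *A labeling $(\pi,u)$ passes at every history if and only if $\pi$ is an equilibrium and $u=V^\pi$.*

PROOF: The function $V^\pi$ satisfies Eq. 2 at every history. If $u$ does too, subtracting shows that the finite number $d=\sup_h\|u(h)-V^\pi(h)\|$ satisfies $d\le\gamma d$, so $u=V^\pi$. When $u=V^\pi$, Eq. 3 at every history is the definition of equilibrium. □

**Lemma 2** *Let $\mathbf W$ be admissible. Then $v\in T\mathbf W(s)$ if and only if $(v,\omega,w)$ passes the test at $s$ for some $\omega$ and some promises $w(a,b,s')\in\mathbf W(s')$.*

PROOF: Given such a triple, we have $q(a,b)\in\mathbf Q(s,b)$, and hence $q_p(a,b)\ge\underline Q_p(s,b)$. So Eq. 3 implies Eq. 4 with $q_a=q(a,a)$, and Eq. 2 gives $v\in T\mathbf W(s)$.

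Conversely, given $v\in T\mathbf W(s)$, take $\omega$ and $w$ from Sec. 4.2. Eq. 2 holds by construction. Eq. 3 is Eq. 4 when $\beta\ne\alpha$, and is trivial when $\beta=\alpha$. □

### A.2 The identity

For $k=0,1,\dots,\infty$, let $C_k(s)$ be the set of labelings in $(\Delta(A)\times B)^{H_s}$ that pass at all histories of depth less than $k$. Let $\mathbf L_k(s)$ be the set of their root values. By definition,

$$C_0(s)\supseteq C_1(s)\supseteq\cdots,\qquad \bigcap_{k<\infty}C_k(s)=C_\infty(s).\tag{5}$$

The product space is compact. Eqs. 2–3 are closed conditions on it, because the series in Eq. 1 converges uniformly. So each $C_k(s)$ is compact, as is its projection $\mathbf L_k(s)\subseteq B$. In particular, $\mathbf L_k$ is admissible.

**Lemma 3** *$T\mathbf L_k=\mathbf L_{k+1}$ for $k=0,1,\dots,\infty$, where $\infty+1=\infty$.*

PROOF: An element of $(\Delta(A)\times B)^{H_s}$ consists of a root label $(\omega,v)$ and, for each $(a,b,s')$, a separate labeling of a copy of $H_{s'}$. It lies in $C_{k+1}(s)$ exactly when it passes at the root and each of these labelings lies in the corresponding $C_k(s')$. The test at the root sees them only through their root values $w(a,b,s')$, which range independently over the sets $\mathbf L_k(s')$. By Lemma 2, $\mathbf L_{k+1}(s)=B\cap T\mathbf L_k(s)$. Finally, $T\mathbf L_k(s)\subseteq B$ because $R_{\max}+\gamma M\le M$. □

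### A.3 Nested compact sets

PROOF OF THEOREM 1: Since $\mathbf L_0=\mathbf V_0$, Lemma 3 gives $\mathbf L_k=\mathbf V_k$ for all finite $k$. Lemma 1 gives $\mathbf L_\infty=\mathbf E$.

(a) By Eq. 5, the compact sets $\mathbf V_k(s)$ decrease and contain $\mathbf E(s)$. Moreover,

$$\text{every open set }U\supseteq C_\infty(s)\text{ contains }C_k(s)\text{ for all large }k,\tag{6}$$

because the compact sets $C_k(s)\setminus U$ decrease and have empty intersection. Given an open $O\supseteq\mathbf E(s)$, let $U$ be the set of labelings with root value in $O$. Then Eq. 6 gives $\mathbf V_k(s)\subseteq O$ for all large $k$. Taking $O=\mathbb R^N\setminus\{v\}$ for any $v\notin\mathbf E(s)$ shows that $\bigcap_k\mathbf V_k(s)=\mathbf E(s)$.

(b) This is the case $k=\infty$ of Sec. A.2.

(c) Label each history with the distribution and target that the execution policy uses there. The targets lie in the sets of $\mathbf W$, so they are bounded. The labeling passes everywhere, by the second half of the proof of Lemma 2. By Lemma 1, the policy is an equilibrium with value $v$. □

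### A.4 Consequences

PROOF OF COROLLARY 1: Let $U$ be the set of labelings in $(\Delta(A)\times B)^{H_s}$ whose distance on $F$ from some member of $C_\infty(s)$ is less than $\varepsilon$. This set is open, so by Eq. 6 it contains some $C_K(s)$. Increase $K$ until it exceeds every depth in $F$.

The sets of any conservative sequence lie in $B$, again because $R_{\max}+\gamma M\le M$. Record the distributions and targets of a $k$-step execution as labels, and fill in the remaining labels arbitrarily from $\Delta(A)$ and $B$. As in part (c), this labeling passes at all depths less than $k$. For $k\ge K$ it therefore lies in $C_k(s)\subseteq U$, and Lemma 1 finishes the proof. □

*Other initializations and update orders.* Lemma 2 shows that $T$ preserves inclusions. It also shows that $T$ preserves compactness, since it expresses $T\mathbf W(s)$ as a projection of a compact set. So if $\mathbf W$ has compact values and $\mathbf E\subseteq\mathbf W\subseteq\mathbf V_k$, then

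$$\mathbf E(s)\subseteq T\mathbf W(s)\subseteq\mathbf V_{k+1}(s)\subseteq\mathbf V_k(s).$$

Thus convergence also holds when each sweep updates the states in place, as in [1, Fig. 1]. Since $M$ may be as large as we like, it holds from any uniformly bounded compact initialization containing $\mathbf E$.

*Nonemptiness.* The proof of Theorem 1 does not need equilibria to exist. Their existence follows from Nash's theorem that every finite game has a mixed equilibrium [10]. Put $u=0$ at depths $k$ and beyond, and work toward the root, using labels that depend only on depth and state. At each stage $q(a,b)$ depends only on $b$, so it defines a finite game. Use a mixed equilibrium of that game and its payoff as the label. This gives an element of $C_k(s)$, so $C_\infty(s)\neq\emptyset$ by compactness. Theorem 1(a) therefore says that $\mathbf V_k(s)\to\mathbf E(s)$ in Hausdorff distance.
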